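# A short proof of consistency and asymptotic normality for the panel lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse fixed effects in a short panel can be handled by placing an $L_1$-penalty on them. Pua (2015) shows that the resulting panel lasso is consistent, and that pooled OLS on the units whose effects it sets to zero is consistent and asymptotically normal. The known argument determines how the lasso classifies every unit. I prove all three results without classifying the large effects, using one elementary bound for soft thresholding and one application of the contraction principle. The setting is Pua's: fixed numbers of periods and regressors, a nonsingular limiting design, boundedly many large effects, and rate restrictions on the penalty and on the number of small effects. The standard sampling properties that the original proofs invoke are stated as conditions, and the law of large numbers among them is shown to be necessary for consistency of the panel lasso. No lower bound on the size of the large effects is needed.

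Keywords: Panel lasso, Incidental parameters, Soft thresholding, Contraction mapping
JEL Classification: C13, C23

## 1 Introduction

A short panel carries little information about any one unit, so unit-specific intercepts cannot be estimated consistently. If most of the intercepts are zero, pooling becomes attractive, provided that the remaining units do not spoil the result. Penalizing the intercepts is one way to limit their influence.

Fan, Tang, and Shi (2018) develop this idea for a cross section whose intercepts are large, bounded, or zero. Pua (2015) carries it over to panels with fixed $T$ and contemporaneously exogenous regressors. The main result there is that the panel lasso exists, is locally unique, and is consistent. Two further theorems build on it to obtain consistency and asymptotic normality of a second-step pooled OLS estimator.

Both papers argue by classification. They divide the units into nine random sets, according to the true type of the unit and the position of its residual relative to the two thresholds. A first lemma finds the limit of each set, after which the estimating equation is expanded set by set. A second lemma shows that the refit discards exactly the units with large effects. Both lemmas assume that the large effects dominate the penalty.

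Beyhum (2019) takes another route for a square-root lasso in a cross section. He bounds the $L_1$-error of the estimated intercepts and inserts the bound into the normal equations, which requires no minimum size for the outliers. The bound comes from a cone argument and a lower bound on a compatibility constant. It charges an error of the order of the penalty to every nonzero intercept, whereas Pua's conditions call for a smaller charge on the bounded ones.

In this paper, I also bound the error in the intercepts, but I read the bound directly from the threshold formula. Near the true slope, the bounded and zero effects are thresholded to zero, and every other effect is estimated to within twice the threshold, whatever its sign or size. The map that thresholds the residuals and then reruns OLS is therefore a contraction with a small image. This gives existence, uniqueness, and consistency together. The same bound controls the second step, because a retained unit has an estimated effect of zero and so its true effect equals its estimation error up to sign. The argument needs no sign cases, selection lemma, or compatibility constant.

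Several ingredients are borrowed. The treatment of the bounded and zero effects is that of Fan, Tang, and Shi (2018) and Pua (2015). The map is the panel version of one round of the alternating algorithm in She and Owen (2011) and Fan, Tang, and Shi (2018). The fact that thresholding moves a point by a bounded amount is the boundedness of the score of Huber (1964), a link explained in those two papers. Combining the nonexpansiveness of soft thresholding with Banach's theorem is familiar in numerical work, for example Ehler, Fornasier, and Sigl (2013). That a refit can do well despite imperfect selection is a theme of Belloni and Chernozhukov (2013). My contribution is to show that these elementary facts suffice for Pua's theorems.

Section 2 states the results, derives the properties of the second step, and compares the assumptions with the original ones. Section 3 concludes. The appendix proves the bound and the main theorem.

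## 2 Panel lasso for the linear model

### 2.1 Setup and notation

The data satisfy

$$y_{it}=\alpha_{i0}+\mathbf{x}_{it}^{\mathrm T}\boldsymbol\beta_0+\epsilon_{it},\qquad i=1,\dots,n;\ t=1,\dots,T, \tag{1}$$

with $\boldsymbol\beta_0\in\mathbb R^d$. Limits are taken as $n\to\infty$ with $T$ and $d$ fixed. The effects $\alpha_{i0}$ and the distribution of the data may change with $n$. A bar denotes an average over $t$. The $T\times d$ matrix $\mathbf X_i$ and the vector $\boldsymbol\epsilon_i$ stack the regressors and errors of unit $i$. Put

$$\mathbf W_n=\frac1{nT}\sum_{i=1}^n\mathbf X_i^{\mathrm T}\mathbf X_i,\qquad \mathbf z_n=\frac1{nT}\sum_{i=1}^n\mathbf X_i^{\mathrm T}\boldsymbol\epsilon_i .$$

I write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B_C$ for the cube $\{\boldsymbol\beta:\max_j|\beta_j-\beta_{j0}|\le C\}$, and "wpg 1" for "with probability going to one".

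The first four assumptions follow Pua's numbering. I leave out the parts of A3 and A4 that I do not need.

**A1 (Independence)** Different units have independent errors.

**A2 (Exogeneity)** $\mathbb E(\epsilon_{it}\mid\mathbf x_{it})=0$ for every $i$ and $t$. This covers predetermined regressors.

**A3 (Size of averages)** For some positive sequences $\kappa_n,\gamma_n=o(\sqrt n)$, the event

$$\Omega_n=\Big\{\max_{i\le n}\|\bar{\mathbf x}_i\|\le\kappa_n,\ \ \max_{i\le n}|\bar\epsilon_i|\le\gamma_n\Big\}$$

occurs wpg 1.

**A4 (Sparsity)** For some $s_1\le s\le n$, we have $|\alpha_{i0}|\le\gamma_n$ when $s_1<i\le s$, and $\alpha_{i0}=0$ when $i>s$. The first $s_1$ effects, called large, are unrestricted.

In Pua's proofs, A1 and A2 serve only to justify the usual limit theorems for pooled OLS. I list the sampling properties involved so that each can be cited where it is used.

**A5-1 (Law of large numbers)** $\mathbf z_n\xrightarrow{p}\mathbf 0$.

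**A5-2 (Single units)** For each fixed $i$, both $\mathbf X_i$ and $\mathbf X_i^{\mathrm T}\boldsymbol\epsilon_i$ are $O_p(1)$.

**A5-3 (Central limit theorem)** $T\mathbf W_n\xrightarrow{p}\mathbf A=\mathbb E(\mathbf X_i^{\mathrm T}\mathbf X_i)$ and $\sqrt n\,T\mathbf z_n\xrightarrow{d}N(\mathbf 0,\mathbf B)$, where $\mathbf B=\operatorname{Var}(\mathbf X_i^{\mathrm T}\boldsymbol\epsilon_i)$.

Condition A5-1 is item 2 in Pua's proof of his Theorem 1, and it is the only part of A5 that I use for that theorem. Condition A5-2 is automatic unless the distribution of unit $i$ changes with $n$.

Pua derives the two-step theorems from the random sampling results in Wooldridge (2010, Theorems 7.1 and 7.2). Under random sampling of $(\mathbf X_i,\boldsymbol\epsilon_i)$ with $\mathbb E\|\mathbf X_i^{\mathrm T}\boldsymbol\epsilon_i\|<\infty$, A5-2 is trivial and A2 gives $\mathbb E(\mathbf X_i^{\mathrm T}\boldsymbol\epsilon_i)=\mathbf 0$, so A5-1 is Khinchin's law. If $\mathbf A$ and $\mathbf B$ are finite, A5-3 follows from Khinchin's law and the Lindeberg–Lévy theorem. The proofs below apply equally to any other sampling scheme that satisfies A5.

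### 2.2 Estimation and inference

The panel lasso minimizes the convex criterion[^1]

$$\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\big(y_{it}-\alpha_i-\mathbf x_{it}^{\mathrm T}\boldsymbol\beta\big)^2+\frac{2\lambda}{n}\sum_{i=1}^n|\alpha_i|. \tag{2}$$

[^1]: Pua's display (5) omits the factor $1/n$ on the penalty. His first-order conditions and the function $g$, in terms of which his theorems are stated, correspond to the scaling used here.

The regularization parameter is tuned so that, for some constant $a>2$,

$$\kappa_n=o(\lambda),\qquad a\gamma_n\le\lambda,\qquad \lambda=o(\sqrt n). \tag{3}$$

Let $S(u)=\operatorname{sgn}(u)\max\{|u|-\lambda,0\}$ be the soft-threshold function. I use three properties, each immediate from the definition:

$$S(u)=0\ \text{ if }|u|\le\lambda,\qquad |S(u)-u|\le\lambda,\qquad |S(u)-S(v)|\le|u-v|. \tag{4}$$

Define

$$\widehat\alpha_i(\boldsymbol\beta)=S\big(\bar y_i-\bar{\mathbf x}_i^{\mathrm T}\boldsymbol\beta\big),\qquad g(\boldsymbol\beta)=\mathbf W_n\boldsymbol\beta-\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\mathbf x_{it}\big(y_{it}-\widehat\alpha_i(\boldsymbol\beta)\big).$$

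By the subgradient conditions, $(\alpha_1,\dots,\alpha_n,\boldsymbol\beta)$ minimizes (2) exactly when $\alpha_i=\widehat\alpha_i(\boldsymbol\beta)$ for all $i$ and $g(\boldsymbol\beta)=\mathbf 0$. Inserting (1) into $g$ gives

$$g(\boldsymbol\beta)=\mathbf W_n(\boldsymbol\beta-\boldsymbol\beta_0)-\mathbf z_n+\mathbf r(\boldsymbol\beta),\qquad \mathbf r(\boldsymbol\beta)=\frac1n\sum_{i=1}^n\bar{\mathbf x}_i\big(\widehat\alpha_i(\boldsymbol\beta)-\alpha_{i0}\big). \tag{5}$$

Without $\mathbf r$, this is the estimating function of OLS with known effects. The following lemma, proved in Appendix A.1, controls the difference.

**Lemma 1 (Error in the estimated effects).** *Let A3, A4, and (3) hold, and fix $C>0$. For all large $n$, on $\Omega_n$, every $\boldsymbol\beta\in B_C$ satisfies*

$$\widehat\alpha_i(\boldsymbol\beta)=0\ \text{ for } i>s_1,\qquad |\widehat\alpha_i(\boldsymbol\beta)-\alpha_{i0}|\le2\lambda\ \text{ for } i\le s_1, \tag{6}$$

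*and hence*

$$\|\mathbf r(\boldsymbol\beta)\|\le\frac1n\sum_{i=1}^n\|\bar{\mathbf x}_i\|\,|\widehat\alpha_i(\boldsymbol\beta)-\alpha_{i0}|\le\delta_n:=\frac{2\lambda}{n}\sum_{i\le s_1}\|\bar{\mathbf x}_i\|+\frac{(s-s_1)\kappa_n\gamma_n}{n}. \tag{7}$$

Thus $\mathbf r$ is bounded by $\delta_n$ on the cube, and at most $s_1$ of its terms vary there. These two facts yield the main theorem, whose proof is in Appendix A.2.

**Theorem 1 (Existence, uniqueness, and consistency).** *Let A3 and A4 hold, together with*

*(i) $\mathbf W_n\xrightarrow{p}\mathbf W$ for a nonsingular $\mathbf W$;*

*(ii) $s-s_1=o\big(n/(\kappa_n\gamma_n)\big)$;*

*(iii) the tuning condition (3);*

*(iv) $s_1=O(1)$.*

*Under A5-1, wpg 1 the function $g$ has exactly one zero $\widehat{\boldsymbol\beta}$ in $\mathbb R^d$, and $\widehat{\boldsymbol\beta}\xrightarrow{p}\boldsymbol\beta_0$. In particular, for every $C>0$, wpg 1 it is the unique zero in $B_C$. Conversely, if some consistent estimator solves $g=\mathbf 0$ wpg 1, then A5-1 holds.*

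I turn to the second step, maintaining the hypotheses of Theorem 1, A5-1, and A5-2. The estimator $\widetilde{\boldsymbol\beta}$ is pooled OLS on the units in $\widehat I_0=\{i:\widehat\alpha_i(\widehat{\boldsymbol\beta})=0\}$. Either estimator may be set to zero whenever it is not uniquely defined. By (1), the normal equations read $\widehat{\mathbf A}(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0)=\widehat{\mathbf b}$, where

$$\widehat{\mathbf A}=\frac1n\sum_{i\in\widehat I_0}\mathbf X_i^{\mathrm T}\mathbf X_i,\qquad \widehat{\mathbf b}=\frac1n\sum_{i\in\widehat I_0}\mathbf X_i^{\mathrm T}\boldsymbol\epsilon_i+\frac Tn\sum_{i\in\widehat I_0}\bar{\mathbf x}_i\alpha_{i0}.$$

Since $\widehat{\boldsymbol\beta}\in B_1$ wpg 1, Lemma 1 applies at $\widehat{\boldsymbol\beta}$. By (6), only units with $i\le s_1$ can be missing from $\widehat I_0$. For $i\in\widehat I_0$ we have $|\alpha_{i0}|=|\widehat\alpha_i(\widehat{\boldsymbol\beta})-\alpha_{i0}|$, so (7) bounds the norm of the last term of $\widehat{\mathbf b}$ by $T\delta_n$. Therefore, wpg 1,

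$$\|\widehat{\mathbf A}-T\mathbf W_n\|\le\frac1n\sum_{i\le s_1}\|\mathbf X_i\|^2,\qquad \|\widehat{\mathbf b}-T\mathbf z_n\|\le\frac1n\sum_{i\le s_1}\|\mathbf X_i^{\mathrm T}\boldsymbol\epsilon_i\|+T\delta_n. \tag{8}$$

The two sums over $i\le s_1$ are $O_p(1)$ by (iv) and A5-2, and $\delta_n\xrightarrow{p}0$ by (10) in the appendix. Hence $\widehat{\mathbf A}\xrightarrow{p}T\mathbf W$, which is nonsingular, and $\widehat{\mathbf b}\xrightarrow{p}\mathbf 0$. This proves the next result.

**Theorem 2 (Consistency of the second step).** *Under A3, A4, A5-1, A5-2, and (i)–(iv) of Theorem 1, $\widetilde{\boldsymbol\beta}\xrightarrow{p}\boldsymbol\beta_0$.*

Suppose now that $s-s_1=o\big(\sqrt n/(\kappa_n\gamma_n)\big)$. Because $\sum_{i\le s_1}\|\bar{\mathbf x}_i\|=O_p(1)$ and $\lambda=o(\sqrt n)$,

$$\sqrt n\,\delta_n=\frac{2\lambda}{\sqrt n}\,O_p(1)+\frac{(s-s_1)\kappa_n\gamma_n}{\sqrt n}\xrightarrow{p}0.$$

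Using (8) for the second step, and (5) and (7) for the first, we obtain

$$\widehat{\mathbf A}\sqrt n(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0)=\sqrt n\,T\mathbf z_n+o_p(1),\qquad T\mathbf W_n\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)=\sqrt n\,T\mathbf z_n+o_p(1).$$

Under A5-3, both $\widehat{\mathbf A}$ and $T\mathbf W_n$ converge in probability to $\mathbf A$. Slutsky's theorem then gives the limit distribution.

**Theorem 3 (Asymptotic normality).** *To the hypotheses of Theorem 2, add A5-3 with $\mathbf A$ nonsingular, and $s-s_1=o\big(\sqrt n/(\kappa_n\gamma_n)\big)$. Then*

$$\sqrt n(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0)\xrightarrow{d}N\big(\mathbf 0,\mathbf A^{-1}\mathbf B\mathbf A^{-1}\big),$$

*and $\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)$ has the same limit.*

### 2.3 Role of the assumptions

Theorems 1 to 3 correspond to Pua's theorems with the same numbers and have the same conditions on $s_1$ and $s-s_1$. The hypotheses differ in two respects.

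First, the sampling properties are explicit. The converse in Theorem 1 shows that A5-1 excludes no case in which the conclusion of Pua's Theorem 1 is true. It does have to be understood as part of that theorem, because the printed assumptions omit a moment condition for the law of large numbers.

To see this, take $T=2$, $d=1$, $x_{i1}=-x_{i2}=1$, and $\epsilon_{i1}=-\epsilon_{i2}=i\eta_i$, with independent standard normal $\eta_i$. Let $\kappa_n=\gamma_n=1$, $\lambda=3n^{1/4}$, $s=s_1=1$, and $\alpha_{10}=n$. Every printed hypothesis of Pua's Theorem 1 holds. Yet $\bar x_i=0$, so by (5) the only zero of $g$ is $\beta_0+n^{-1}\sum_{i\le n}i\eta_i$, a normal variable whose variance diverges.

Second, Pua requires the separation condition

$$\lambda=o\Big(\min_{i\le s_1}|\alpha_{i0}|\Big), \tag{9}$$

which I have not used. If (9) is imposed, then $|\alpha_{i0}|>2\lambda$ for all $i\le s_1$ and large $n$. In that case (6) shows that, at any consistent estimator of $\boldsymbol\beta_0$, the nonzero estimated effects are exactly the first $s_1$ wpg 1. This recovers Pua's Lemma 2.

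Without (9), correct selection can fail. For instance, if $\gamma_n=o(\lambda)$, $s_1=1$, and $\alpha_{10}=\lambda/2$, then $\bar y_1-\bar{\mathbf x}_1^{\mathrm T}\widehat{\boldsymbol\beta}=\lambda/2+o_p(\lambda)$, and the first unit is retained wpg 1. Theorems 1 to 3 still apply.

## 3 Concluding remarks

Under the conditions above, the large-sample behavior of both estimators follows from one bound on the error in the estimated effects. Whether a particular large effect is detected does not matter, since an undetected one is at most $2\lambda$ in absolute value.

The proof also shows how much of (iv) is needed for the first step. In Theorem 1, that condition enters only through $s_1\lambda\kappa_n/n\to0$ and $s_1\kappa_n^2/n\to0$, and the former implies the latter by (3). So (iv) may be replaced there by $s_1=o\big(n/(\lambda\kappa_n)\big)$. A cross-sectional condition of this kind appears in Theorem 4.2 of Fan, Tang, and Shi (2018). Like the original theorems, the results here concern a sequence $\lambda$ that obeys (3), and they do not cover its choice by an information criterion.

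## A Proofs of the remaining results

### A.1 Proof of Lemma 1

By (1), $\widehat\alpha_i(\boldsymbol\beta)=S(\alpha_{i0}+e_i)$, where $e_i=\bar\epsilon_i-\bar{\mathbf x}_i^{\mathrm T}(\boldsymbol\beta-\boldsymbol\beta_0)$. By (3), $2\gamma_n+C\sqrt d\,\kappa_n\le(2/a+o(1))\lambda\le\lambda$ for large $n$. So on $\Omega_n$, for every $i$ and every $\boldsymbol\beta\in B_C$,

$$|e_i|\le\gamma_n+C\sqrt d\,\kappa_n\le\lambda-\gamma_n .$$

If $i>s_1$, then $|\alpha_{i0}+e_i|\le\lambda$ by A4, and the first property in (4) gives $\widehat\alpha_i(\boldsymbol\beta)=0$. For any $i$, the second property gives $|\widehat\alpha_i(\boldsymbol\beta)-\alpha_{i0}|\le\lambda+|e_i|\le2\lambda$. This proves (6).

The error $|\widehat\alpha_i(\boldsymbol\beta)-\alpha_{i0}|$ is thus at most $2\lambda$ for $i\le s_1$, at most $\gamma_n$ for $s_1<i\le s$, and zero for $i>s$. Summing with weights $\|\bar{\mathbf x}_i\|/n$ gives (7). $\square$

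### A.2 Proof of Theorem 1

Fix $C>0$. On $\Omega_n$, conditions (ii) and (iv), with $\lambda,\kappa_n=o(\sqrt n)$, give

$$\delta_n\le\frac{2s_1\lambda\kappa_n}{n}+\frac{(s-s_1)\kappa_n\gamma_n}{n}\to0. \tag{10}$$

By (i), $\mathbf W_n$ is invertible wpg 1 and $\|\mathbf W_n^{-1}\|=O_p(1)$. By (5), the zeros of $g$ are then the fixed points of

$$\Phi(\boldsymbol\beta)=\boldsymbol\beta_0+\mathbf W_n^{-1}\big(\mathbf z_n-\mathbf r(\boldsymbol\beta)\big).$$

Wpg 1, the following hold for all $\boldsymbol\beta,\boldsymbol\beta'\in B_C$:

$$\|\Phi(\boldsymbol\beta)-\boldsymbol\beta_0\|\le\|\mathbf W_n^{-1}\|\big(\|\mathbf z_n\|+\delta_n\big), \tag{11}$$

$$\|\Phi(\boldsymbol\beta)-\Phi(\boldsymbol\beta')\|\le\|\mathbf W_n^{-1}\|\,\frac{s_1\kappa_n^2}{n}\,\|\boldsymbol\beta-\boldsymbol\beta'\|. \tag{12}$$

Inequality (11) comes from (7). For (12), only the terms of $\mathbf r$ with $i\le s_1$ vary on $B_C$, by (6). Each has Lipschitz constant at most $\|\bar{\mathbf x}_i\|^2/n\le\kappa_n^2/n$, by the third property in (4).

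Under A5-1, the right side of (11) is $o_p(1)$. The Lipschitz constant in (12) is $o_p(1)$ by (iv) and $\kappa_n=o(\sqrt n)$. Hence, wpg 1, $\Phi$ maps $B_C$ into itself with Lipschitz constant below one. By Banach's theorem, such a map of a nonempty closed subset of $\mathbb R^d$ has exactly one fixed point. Call it $\widehat{\boldsymbol\beta}$. Taking $\boldsymbol\beta=\widehat{\boldsymbol\beta}$ in (11) gives $\widehat{\boldsymbol\beta}\xrightarrow{p}\boldsymbol\beta_0$. This is the full conclusion of Pua's Theorem 1.

Two additional claims remain. For uniqueness in $\mathbb R^d$, the zeros of $g$ form a convex set, since they are the $\boldsymbol\beta$-components of the minimizers of (2). Wpg 1, $\widehat{\boldsymbol\beta}$ is interior to $B_C$. The segment joining it to any other zero would then contain further zeros in $B_C$, which is impossible.

For the converse, a consistent zero $\check{\boldsymbol\beta}$ lies in $B_C$ wpg 1. By (5), (7), and (10), wpg 1,

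$$\|\mathbf z_n\|\le\|\mathbf W_n\|\,\|\check{\boldsymbol\beta}-\boldsymbol\beta_0\|+\delta_n\xrightarrow{p}0. \qquad\square$$
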